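# Weight Transport in Hebbian Forward Learning: Backpropagation from Fixed Feedback in Two-Layer and Weight-Tied Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward-only rule PEPITA learns from a second forward pass whose input is perturbed by a fixed random projection of the error. Its Hebbian form, which is also a Forward-Forward rule with top-down negative samples, has been regarded as nearly the same algorithm. We ask what the term separating the two rules does, and find that it writes a copy of the readout matrix into the first-layer weights. Consider one hidden layer, a small feedback gain, and a first-layer learning rate inversely proportional to that gain. The error of the copy is then controlled by $\sqrt{d/D}$, where $d$ and $D$ are the effective and ambient input dimensions, and this order cannot be improved. For classification with bounded inputs, smooth bounded activations and weight decay large compared with $D^{-1/2}$, the Hebbian rule becomes stochastic gradient descent up to a vanishing error. With the same hyperparameters, the first layer of the original PEPITA decays to zero. We extend the equivalence to contractive weight-tied networks of infinite depth. In an idealized limit, we also show that deep linear networks with at least as many first-layer units as outputs have no spurious stable equilibria.

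## 1 Introduction

Backpropagation (BP) assigns credit to a hidden unit by multiplying the output error by the transposed forward weights. A synapse has no evident way to read the weight of another synapse, and a physical device often cannot be run backwards. Forward-only rules avoid both requirements by comparing two forward passes. Forward-Forward (FF) presents a negative sample in the second pass (Hinton, 2022). PEPITA presents $x-Fe$, where $e$ is the output error and $F$ is a fixed random matrix (Dellaferrera & Kreiman, 2022).

Srinivasan et al. (2024) related these rules to each other. They approximated PEPITA by Adaptive Feedback Alignment (AFA), in which $W_1F$ acts as the feedback matrix. They also approximated it by the difference of two Hebbian products, and identified this *PEPITA-Hebbian* rule with a version of FF. To bring the feedback closer to that of BP, they added a weight-mirroring procedure that trains $F$.

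The first-layer updates of PEPITA-Hebbian and PEPITA differ by $h(Fe)^\top$, where $h$ is the hidden activity. This term is small compared with either Hebbian product, but it has the same order in $F$ as the update itself. **What does this term learn?**

It learns the readout. The readout update is essentially $eh^\top$, and the extra term is its transpose, stored along the columns of $F$. The data barely probe these directions, while the second pass probes exactly these. Our contributions are as follows.

*(i)* We derive an exact identity for this transport in two-layer networks and bound its error by the effective dimension of the inputs, with a matching example (Secs. 3.1 and 3.2).

*(ii)* For smooth bounded activations and sufficient weight decay, we prove that PEPITA-Hebbian becomes stochastic gradient descent (SGD) up to a small error, while PEPITA collapses (Sec. 3.3).

*(iii)* We extend the equivalence to contractive weight-tied networks of infinite depth (Sec. 4.1).

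*(iv)* In an idealized limit, we show that the stable equilibria of deep linear networks solve a convex problem, provided the first layer is at least as wide as the output (Sec. 4.2).

*(v)* For two-layer ReLU networks with normalized inputs, we show that the time-local variant carries an activity penalty, which one scalar gain cancels exactly (Sec. 5).

## 2 Background and relevant work

### 2.1 Learning without weight transport

Feedback alignment uses fixed random feedback weights (Lillicrap et al., 2016). Kolen & Pollack (1994) observed that two matrices that receive equal increments and equal decay converge to each other, and Akrout et al. (2019) used this to train feedback weights at scale. The same symmetrization is known for contrastive Hebbian rules (Hinton, 1989; O'Reilly, 1996; Laborieux et al., 2021). With symmetric weights and weak feedback or nudging, those rules compute gradients (Xie & Seung, 2003; Scellier & Bengio, 2017).

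Our argument uses both of these ideas. In those works, however, plastic synapses run from the output back to the hidden units. Here the only top-down matrix is fixed and random, and the forward weights take over the role of the plastic pathway.

### 2.2 Theoretical analyses

Analyses of fixed random feedback describe partial alignment (Refinetti et al., 2021; Song et al., 2021). Detorakis et al. (2019) studied contrastive Hebbian learning with such feedback. Kohan et al. (2018) sent errors around a forward loop and reported alignment experimentally.

Among forward-only methods, forward gradients are unbiased, but their variance grows with the number of parameters (Baydin et al., 2022). Ikemoto (2026) estimates the weights from repeated noisy passes and then propagates errors recursively. Wu et al. (2026) analyze the layerwise FF losses near initialization. We know of no earlier proof that two forward passes and a fixed random top-down matrix recover the gradient of the task loss in a nonlinear network.

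### 2.3 The PEPITA and PEPITA-Hebbian rules

Inputs $x\in\mathbb R^D$ satisfy $\|x\|\le1$. The network has $K$ hidden units and $C$ outputs, and the two passes compute

$$
h=\sigma(W_1x),\qquad \hat y=\psi(W_2h),\qquad e=\hat y-y,\qquad h^{err}=\sigma\big(W_1(x-Fe)\big).
$$

Here $\sigma$ is 1-Lipschitz, and $\psi$ is the softmax (cross-entropy loss) or the identity (square loss). We write $F=\gamma U$, where $\gamma>0$ is the feedback gain. By *Gaussian $U$* we mean independent $\mathcal N(0,1/D)$ entries. For matrices, $\|\cdot\|$ is the operator norm. The rules are

$$
\begin{aligned}
\text{PEPITA:}\quad &\Delta W_1=(h-h^{err})(x-Fe)^\top, &&\Delta W_2=e\,h^{err\top},\\
\text{Hebbian:}\quad &\Delta W_1=hx^\top-h^{err}(x-Fe)^\top, &&\Delta W_2=\hat y\,h^\top-y\,h^{err\top}.
\end{aligned}
$$

For ReLU or linear units, the Hebbian $\Delta W_1$ is the FF update with unthresholded squared goodness and negative sample $x-Fe$ (Srinivasan et al., 2024, Sec. 5.2).

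Since $\Delta W_1$ is of order $\gamma$, we apply the updates as

$$
W_1\leftarrow\beta W_1-\frac\eta\gamma\Delta W_1,\qquad W_2\leftarrow\beta W_2-\eta\,\Delta W_2,\qquad \beta=1-\eta\lambda\in(0,1],
\tag{1}
$$

where $\lambda\ge0$ is the weight decay. Srinivasan et al. take input entries of order one and feedback entries of size $\kappa/\sqrt D$. After normalizing the inputs, this corresponds to $\gamma=\kappa/\sqrt D$.

## 3 Theoretical analysis of the Hebbian rule

### 3.1 An exact transport identity

Define

$$
\delta=\frac{h-h^{err}}\gamma,\qquad B=W_1U,\qquad V=W_1-W_2^\top U^\top .
$$

Let $w_k,b_k,v_k$ be the $k$-th rows of $W_1,B,V$, and let $a_k$ be the $k$-th column of $W_2$. Then $\delta_k=s_k\,(b_k\cdot e)$, where $s_k\in[-1,1]$ is the secant slope of $\sigma$ between the two passes. BP uses $\sigma'(w_k\cdot x)(a_k\cdot e)$ instead. The rule therefore delivers the BP signal when $\gamma$ is small and $B=W_2^\top$.

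**Lemma 1.** *For any $U$, a Hebbian step gives*

$$
V\leftarrow\beta V-\eta\,\delta\,(x-F\hat y)^\top .
\tag{2}
$$

*A PEPITA step gives $W_1\leftarrow\beta W_1-\eta\,\delta\,(x-Fe)^\top$.*

*Proof.* Substituting $h=h^{err}+\gamma\delta$ into the Hebbian rule yields

$$
\Delta W_1/\gamma=\delta x^\top+h^{err}e^\top U^\top,\qquad \Delta W_2=e\,h^{err\top}+\gamma\,\hat y\,\delta^\top .
\tag{3}
$$

The terms containing $h^{err}$ cancel in $\Delta W_1/\gamma-\Delta W_2^\top U^\top$, which gives (2). The second claim restates the definition. ∎

Under the Hebbian rule, $W_1$ is thus the sum of a matrix $V$ driven by the inputs and a copy $W_2^\top U^\top$ of the readout. The modulated pass retrieves $B=VU+W_2^\top U^\top U$. It remains to bound the interference $VU$.

### 3.2 Accuracy of the copy and effective dimension

Fix a time $t\ge1$ and inputs $x_0,\dots,x_{t-1}$. If steps use minibatches, each sum over $s$ below includes an average over the batch. Set

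$$
\omega_s=\eta\beta^{t-1-s},\qquad T=\sum_{s<t}\omega_s,\qquad \Sigma=\frac1T\sum_{s<t}\omega_sx_sx_s^\top,\qquad d=\operatorname{tr}\big[\Sigma(\Sigma+T^{-2}I)^{-1}\big].
$$

The memory time satisfies $T\le\min(\eta t,1/\lambda)$, and the effective dimension satisfies $d\le\min(\operatorname{rank}\Sigma,T^2)$.

Let $p_k=-\sum_s\omega_s\delta_{k,s}x_s$ be the part of $w_k$ learned from the inputs. We measure the size of unit $k$ by

$$
m_k=\|p_k\|+\max_{s\le t}\max\big(\|a_k(s)\|,\|b_k(s)\|\big).
$$

**Theorem 2.** *Let $U$ be Gaussian and independent of the inputs, let $\tau>0$, and suppose $\epsilon=(\sqrt d+\sqrt C+\tau)/\sqrt D\le1$. With probability at least $1-3e^{-\tau^2/2}$, the following holds for all widths, initial weights and labels for which the $\omega$-weighted means of $\|e\|^2$ and $\|\hat y\|^2$ are at most 2. For every unit $k$,*

$$
\begin{aligned}
\text{Hebbian:}\quad&\big\|\,[b_k(t)-a_k(t)]-\beta^t[b_k(0)-a_k(0)]\,\big\|\le8(\epsilon+\gamma T)\,m_k,\\
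\text{PEPITA:}\quad&\big\|\,b_k(t)-\beta^tb_k(0)\,\big\|\le8(\epsilon+\gamma T)\,m_k .
\end{aligned}
$$

The proof is in Appendix A. The condition on $e$ and $\hat y$ is automatic for softmax outputs and one-hot labels. The theorem covers ReLU and allows $\lambda=0$.

When $d\ll D$ and $\gamma T\ll1$, the two rules behave differently at leading order. The feedback of PEPITA keeps its decaying initial value. The feedback of the Hebbian rule receives every increment of the readout, as in the Kolen–Pollack method.

The next result shows that the dependence on $d/D$ is necessary.

**Proposition 3.** *Consider fixed points of the full-batch Hebbian rule with $\lambda>0$, in the limit $\gamma\to0$.*

*(a) Take a linear network with $K=C=1$, square loss and $\|U\|=1$. Let the inputs have any second moment $\Sigma$ with $\|\Sigma\|\ge\lambda^2$, and put $\Gamma=\Sigma(\Sigma+\lambda^2I)^{-1}$. There are labels, depending on $U$, and a fixed point at which $m_1\le3/2$, the means of $e^2$ and $\hat y^2$ are at most 2, and*

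$$
b_1-a_1\ge\tfrac12\,(U^\top\Gamma U)^{1/2}.
$$

*For $U$ uniform on the sphere, $U^\top\Gamma U$ has mean $d/D$, with $d$ evaluated at $T=1/\lambda$.*

*(b) For ReLU or linear units and any data, every unit with $w_k\ne0$ satisfies*

$$
\|b_k\|\le2\,\frac{\|U^\top w_k\|^2}{\|w_k\|^2}\,\|a_k\| .
$$

The proof is in Appendix B. By (b), a unit that holds an accurate copy has a constant fraction of its weight vector along the feedback directions. It therefore cannot also match a teacher vector drawn independently of $U$. This is an obstruction for isotropic teacher–student models, where every input direction affects the error.

### 3.3 Equivalence with stochastic gradient descent

We now remove the trajectory-dependent factor $m_k$ and compare whole updates.

**Assumption A.** Samples are drawn one at a time, independently, from any distribution with $\|x\|\le1$ and one-hot labels. The output is a softmax. The activation satisfies $|\sigma|,|\sigma'|,|\sigma''|\le1$, as $\tanh$ does. Finally, $0<\lambda\le1$ and $0<\eta<1$, and $U$ and the initial weights are fixed.

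The overlap between the feedback and the data enters through

$$
\mu=\big(\mathbb E\|U^\top x\|^2\big)^{1/2}+\|U^\top U-I\| .
$$

For Gaussian $U$, the mean of $\mu$ is at most $\sqrt{C/D}+\sqrt{C(C+1)/D}\le3C/\sqrt D$. If the columns of $U$ select $C$ input coordinates that are always zero, then $\mu=0$.

Let $\theta=(V,W_2)$. Let $\mathcal L_t(\theta)$ be the cross-entropy on sample $t$ of the network with weights $\theta$, plus $\frac\lambda2\|\theta\|_F^2$, and let $\mathcal L$ be its mean over samples. We write $X_t\lesssim\varepsilon$ if

$$
\limsup_{t\to\infty}\,(\mathbb E\|X_t\|_F^2)^{1/2}\le c\,\varepsilon .
$$

Constants $c$ depend only on $K$, $C$ and $\lambda$. They do not depend on $D$, $\eta$, the data or the initialization.

**Theorem 4.** *Suppose that Assumption A holds and $\mu+\gamma\le\lambda/8$. The Hebbian rule satisfies:*

*(a) $W_1U-W_2^\top\lesssim\mu+\gamma$, and the logits of the networks $(W_1,W_2)$ and $\theta$ differ by $\lesssim\mu$;*

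*(b) $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L_t(\theta_t)+\eta\,\xi_t$, with $\xi_t\lesssim\mu+\gamma$;*

*(c) $\displaystyle\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\|\nabla\mathcal L(\theta_t)\|_F^2\le c\,\big(\eta+(\mu+\gamma)^2\big)$.*

*Under the same assumptions:*

*(d) the original PEPITA rule drives $W_1$ to zero in mean square.*

The proof is in Appendix C. For Gaussian $U$ and $\gamma=\kappa/\sqrt D$, the error in (b) is of order $D^{-1/2}$. It is measured against the gradient of the current sample, with no averaging over perturbations.

Part (c) does not by itself exclude convergence to a saddle such as the origin. We exclude this in the **ideal limit**, by which we mean $\gamma\to0$, $\mu=0$, and continuous-time full-batch training on a finite set.

**Theorem 5.** *Take the ideal limit, with $\sigma$, the output and $\lambda$ as in Assumption A, and let $\sigma$ be analytic. Every Hebbian trajectory converges to a critical point of $\mathcal L$. For Lebesgue-almost every initialization, the Hessian of $\mathcal L$ at the limit is positive semidefinite.*

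The proof is in Appendix D. For $\tanh$, the Hessian at the origin has a negative eigenvalue whenever $\|\mathbb E[(y-\mathbf 1/C)x^\top]\|>\lambda$. In that case the Hebbian rule almost never converges to the origin.

## 4 Deeper networks

In an untied network, the first-layer signal tends to $\sigma'(W_1x)\odot(Be)$ as $\gamma\to0$, and $B$ does not depend on the sample. With two or more nonlinear hidden layers, the corresponding BP matrix does depend on the sample. Exact equivalence therefore cannot hold in general. We treat two settings in which depth is tractable.

### 4.1 Weight-tied networks of infinite depth

Consider the layers $h_\ell=\sigma(W_1x+Mh_{\ell-1})$, with a shared matrix $M$. We bound each synapse by $|M_{ij}|\le\Lambda_{ij}$, where $\Lambda$ is a fixed symmetric nonnegative matrix with $\|\Lambda\|\le q<1$. Zeros in $\Lambda$ impose any symmetric connectivity pattern.

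Since $\|M\|\le q$, both passes converge as $\ell\to\infty$. Let $h$ and $h^{err}$ be their limits. We train $W_1$ and $W_2$ as in (1), and $M$ by the Hebbian rule

$$
M\leftarrow\operatorname{clip}\Big(\beta M-\frac\eta{2\gamma}\big(hh^\top-h^{err}h^{err\top}\big)\Big),
$$

where clipping enforces the bounds entry by entry. The initial $M$ obeys the bounds but need not be symmetric. Put $\bar M=(M+M^\top)/2$.

**Theorem 6.** *Suppose that Assumption A holds and $\mu+\gamma\le(1-q)\lambda/8$. Then $M-M^\top\to0$ geometrically. Parts (a) and (b) of Theorem 4 hold for $\theta=(V,W_2,\bar M)$, with the SGD step followed by clipping and with constants that also depend on $q$. The gradient is that of the infinitely deep network, taken over symmetric $\bar M$.*

The proof is in Appendix C. Once $M$ is symmetric, the modulated pass solves the adjoint equation of recurrent BP (Pineda, 1987), as in equilibrium propagation. The new point is that perturbing the input through a fixed matrix supplies the correct source term for this equation.

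### 4.2 Untied linear networks

Now take $L\ge2$ linear layers, and apply the Hebbian update at rate $\eta/\gamma$ in every hidden layer. Write $P_\ell=W_\ell\cdots W_1$ and $P_0=I$. The logits on the data are $Px$, where $P=P_L(I-UU^\top)$.

Let $\mathcal R(P)$ be the convex risk, and put $E=\nabla\mathcal R(P)=\mathbb E[ex^\top]$ and $Z=UE+E^\top U^\top$. In the ideal limit, the rule becomes

$$
\dot W_\ell=-P_\ell ZP_{\ell-1}^\top-\lambda W_\ell\quad(\ell<L),\qquad \dot W_L=-EP_{L-1}^\top-\lambda W_L .
\tag{4}
$$

**Theorem 7.** *Let $\lambda>0$, and let the first layer have at least $C$ units.*

*(a) At every equilibrium of (4), either the linearization has a positive eigenvalue, or $P$ minimizes $\mathcal R(P)+\lambda\|P\|_*$, where $\|\cdot\|_*$ is the nuclear norm. For almost every initialization, a trajectory that converges does so to such a minimizer.*

*(b) Suppose that $C=1$, all hidden widths are one, and the loss is the square loss. Let $P^*$ be the minimizer and $s_0$ the smallest nonzero eigenvalue of $\mathbb E[xx^\top]$. If $s_0\|P^*\|\ge2\lambda$, then $P^*$ is realized by an exponentially stable equilibrium at every depth.*

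The proof is in Appendix D. The convex problem does not depend on $L$. BP with weight decay lacks property (a). For $L\ge3$ the origin is always a strict local minimum of its objective, because the risk changes there only at order $L$.

## 5 On the time-local rule

PEPITA-TL applies the two Hebbian products one after the other, so that no activity has to be stored. Srinivasan et al. found that it loses accuracy and left its improvement open.

Take one hidden layer, omit weight decay, and write $\alpha=\eta/\gamma$. We allow a gain $g$ in the second phase, so that the published rule is the case $g=1$:

$$
\begin{aligned}
&W_1^+=W_1-\alpha\,hx^\top, && W_2^+=W_2-\eta\,\hat yh^\top,\qquad\quad h^{err}=\sigma\big(W_1^+(x-Fe)\big),\\
&W_1\leftarrow W_1^++g\alpha\,h^{err}(x-Fe)^\top, && W_2\leftarrow W_2^++g\eta\,y\,h^{err\top}.
\end{aligned}
$$

**Proposition 8.** *For ReLU units, single samples with $\|x\|=1$, and $\alpha<1$, a time-local step satisfies (2) with $\beta=1$ and with $\delta$ replaced by*

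$$
g\;s\odot(W_1^+Ue)+\rho\,h,\qquad \rho=\frac{1-g(1-\alpha)}\gamma .
$$

*Here $s_k\in[0,1]$. It equals 1 for units active in both passes and 0 for units active in neither.*

*Proof.* The two phases add up to a Hebbian step with $gh^{err}$ in place of $h^{err}$. Lemma 1 therefore holds with $(h-gh^{err})/\gamma$ in place of $\delta$. Since $W_1^+x=W_1x-\alpha h$ and $\alpha<1$, we have $\sigma(W_1^+x)=(1-\alpha)h$. Hence $h^{err}=(1-\alpha)h-\gamma\,s\odot(W_1^+Ue)$, where $s$ collects the secant slopes. Substitution gives the claim. ∎

The term $\rho\,hx^\top$ is the gradient of the activity penalty $\frac\rho2\|h\|^2$, and it acts even when the error is zero. The published rule has $\rho=\eta/\gamma^2$, which is large unless $\eta\ll\gamma^2$. The choice $g=1/(1-\alpha)$ removes the penalty exactly and keeps the rule local in time.

## 6 Discussion

A learning rule with fixed random feedback need not remain a form of feedback alignment. When the same Hebbian product is used in both passes, the error leaves a trace in the first-layer synapses, and that trace is the transposed readout. The change that was introduced to make PEPITA local in time thus also serves the purpose of weight mirroring, with no extra phase and no plastic feedback.

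The mechanism uses input directions that the data leave free. Theorem 2 and Proposition 3 show that $d/D$ measures this resource. They suggest two experimental tests: $W_1F$ should track $W_2^\top$ under the Hebbian rule, and whitening the inputs should weaken the effect.

## 7 Limitations and future work

This work is analytical, and we report no experiments. The experiments of Srinivasan et al. use one learning rate for all layers and very weak decay. They fall outside the hypotheses of Theorem 4, so the similar accuracies reported there do not conflict with it.

The constants in Theorems 4 and 6 depend on the width and on $1/\lambda$. These theorems are informative for tasks that remain learnable at the given weight decay. We do not prove global convergence for deep linear networks, and untied nonlinear depth remains open. Whether cancelling the penalty of Proposition 8 restores the accuracy of PEPITA-TL is an empirical question.

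## Appendix A: Proof of Theorem 2

Put $S=T^2\Sigma$ and $\Gamma=S(I+S)^{-1}$, so that $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma=d$. We use two standard facts about a $D\times C$ standard Gaussian matrix $G$.

1. We have $\mathbb E\|\Gamma^{1/2}G\|\le\sqrt d+\sqrt C$ (Halko et al., 2011, Prop. 10.1). This norm is 1-Lipschitz in $G$, so it exceeds $\sqrt d+\sqrt C+\tau$ with probability at most $e^{-\tau^2/2}$.
2. All singular values of $G$ lie within $\sqrt C+\tau$ of $\sqrt D$, except with probability $2e^{-\tau^2/2}$ (Davidson & Szarek, 2001, Thm. II.13).

With the stated probability, therefore,

$$
\|\Gamma^{1/2}U\|\le\epsilon,\qquad\|U^\top U-I\|\le3\epsilon,\qquad\|U^\top U\|\le4 .
$$

This event does not involve the labels or the weights.

Fix $k$ and let $n=m_k-\|p_k\|$. Since $|\delta_k|\le\|b_k\|\|e\|$, we have $\sum_s\omega_s\delta_{k,s}^2\le2Tn^2$. Cauchy–Schwarz gives $|p_k\cdot u|\le\sqrt2\,n\,\|S^{1/2}u\|$ for every vector $u$.

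Now split $u=\Gamma u+(I+S)^{-1}u$. Bound the first part using $\Gamma^2\preceq\Gamma$, and the second using $S(I+S)^{-2}\preceq\Gamma$. This gives

$$
|p_k\cdot u|\le\big(\|p_k\|+\sqrt2\,n\big)\|\Gamma^{1/2}u\|,\qquad\text{hence}\qquad\|U^\top p_k\|\le\epsilon\big(\|p_k\|+\sqrt2\,n\big).
$$

Unroll (2), multiply by $U^\top$, and use $U^\top v_k=b_k-U^\top Ua_k$. The vector to be bounded for the Hebbian rule equals

$$
U^\top p_k+\gamma\,U^\top U\sum_s\omega_s\delta_{k,s}\hat y_s+(U^\top U-I)\big(a_k(t)-\beta^ta_k(0)\big).
$$

By Cauchy–Schwarz, the second term has norm at most $8\gamma Tn$. The third has norm at most $6\epsilon n$. Since $6+\sqrt2<8$, the bound follows. For PEPITA the expression is the same, with $e_s$ in place of $\hat y_s$ and without the third term. ∎

## Appendix B: Proof of Proposition 3

As $\gamma\to0$, equations (2) and (3) give the fixed-point conditions

$$
\lambda v_k=-\mathbb E[\delta_kx],\qquad\lambda a_k=-\mathbb E[h_ke],\qquad w_k=v_k+Ua_k .
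\tag{5}
$$

**(a)** Put $S=\Sigma/\lambda^2$, and let $S^+$ be its pseudoinverse. Let $u=\Gamma U/(U^\top\Gamma U)^{1/2}$, or $u=0$ if the denominator vanishes. Since $\Gamma^2+\Gamma S^+\Gamma=\Gamma$, we have $\|u\|^2+u^\top S^+u\le1$.

Choose a top unit eigenvector $u_1$ of $S$ with $U\cdot u_1\ge0$. Add a nonnegative multiple of $u_1$ to $u$ to obtain a unit vector $n$. Then $n$ lies in the range of $\Sigma$, and

$$
U\cdot n\ge(U^\top\Gamma U)^{1/2},\qquad n^\top S^+n\le u^\top S^+u+1/\|S\|\le2 .
$$

Take $a=\frac12$ and $v=\frac12n$, so that $w=\frac12(n+U)$ and $b=\frac12(1+U\cdot n)$. Choose the labels so that

$$
e(x)=-\lambda\,x^\top\Sigma^+n/(2b).
$$

Then $\mathbb E[ex]=-\lambda n/(2b)$. Using $\delta=be$ and $w\cdot n=b$, both equations in (5) hold.

Moreover, $\mathbb Ee^2=n^\top S^+n/(2b)^2\le2$ and $|\hat y|\le\frac12$. Along the stationary trajectory, $\|p_1\|\le\|v\|=\frac12$, so $m_1\le\frac32$. Finally, $b-a=\frac12U\cdot n$.

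**(b)** Homogeneity gives $(w_k\cdot x)\,\delta_k=h_k\,(b_k\cdot e)$. By (5), $w_k\cdot v_k=a_k\cdot b_k$, and so $\|w_k\|^2=2a_k\cdot b_k\le2\|a_k\|\|b_k\|$. In particular $b_k\ne0$. Multiply this inequality by $\|b_k\|/\|w_k\|^2$ and use $b_k=U^\top w_k$. ∎

## Appendix C: Proofs of Theorems 4 and 6

We treat the weight-tied network, since one hidden layer is the case $\Lambda=0$, $q=0$. Lemma 1 uses only the definition of $\delta$, so it still applies. We repeatedly use the following fact: if $u_{t+1}\le(1-\eta\lambda')u_t+\eta f_t$ for nonnegative sequences and $0<\eta\lambda'<1$, then $\limsup u_t\le\limsup f_t/\lambda'$.

**Step 1: a priori bounds.** We have $\|h\|,\|h^{err}\|\le\sqrt K$, $\|e\|\le\sqrt2$ and $\|U^\top U\|\le2$. Since $\|\Delta W_2\|_F\le2\sqrt K$, there is a deterministic time after which $\|W_2\|_F\le3\sqrt K/\lambda$. We work after this time.

The increment of $M$ is symmetric and clipping is 1-Lipschitz. Hence each $|M_{ij}-M_{ji}|$ is multiplied by at most $\beta$ at each step.

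Let $z$ and $z^{err}$ be the preactivations of the two passes. Then

$$
z-z^{err}=\gamma(Be+M\delta),\qquad\delta=\tilde D(Be+M\delta),
\tag{6}
$$

where $\tilde D$ is the diagonal matrix of secant slopes and $\|\tilde D\|\le1$. Thus $\|\delta\|\le\sqrt2\,\|B\|_F/(1-q)$.

Let $N_t=(\mathbb E\|B_t\|_F^2)^{1/2}$. The current input is independent of $B_t$, so (3) gives

$$
N_{t+1}\le\Big(\beta+\frac{\sqrt2\,\eta\mu}{1-q}\Big)N_t+2\sqrt{2K}\,\eta\le\Big(1-\frac{\eta\lambda}2\Big)N_t+2\sqrt{2K}\,\eta .
$$

Hence $B\lesssim1$ and $\delta\lesssim1$. By (2), also $V\lesssim1$.

**Step 2: transport.** Multiplying (2) by $U$ gives

$$
VU\leftarrow\beta VU-\eta\,\delta\,(U^\top x-\gamma U^\top U\hat y)^\top .
$$

Independence again yields $VU\lesssim\mu+\gamma$. Therefore

$$
B-W_2^\top=VU+W_2^\top(U^\top U-I)\lesssim\mu+\gamma .
$$

**Step 3: activities.** A superscript 0 marks quantities computed on the current sample by the network with weights $\theta$. We have

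$$
z-z^0=W_2^\top U^\top x+M(h-h^0)+(M-\bar M)h^0 .
$$

Since $\|h-h^0\|\le\|z-z^0\|$ and $\|M\|\le q$, it follows that $z-z^0\lesssim\mu$. The same bound holds for $h-h^0$, for the difference of the logits, and for $e-e^0$. This proves (a).

By (6), $z-z^{err}\lesssim\gamma$. With $D^0=\operatorname{diag}\sigma'(z^0)$, the bound on $\sigma''$ then gives $\tilde D-D^0\lesssim\mu+\gamma$. Also $h^{err}-h^0\lesssim\mu+\gamma$.

**Step 4: gradients.** Implicit differentiation of $h^0=\sigma(Vx+\bar Mh^0)$ shows that the gradient of the cross-entropy with respect to $(V,W_2,\bar M)$ is

$$
\Big(\delta^0x^\top,\;\;e^0h^{0\top},\;\;\tfrac12(\delta^0h^{0\top}+h^0\delta^{0\top})\Big),\qquad\delta^0=D^0\big(W_2^\top e^0+\bar M\delta^0\big).
\tag{7}
$$

The vector $\delta^0$ is bounded by a constant. Subtracting its equation from (6) gives

$$
(I-\tilde DM)(\delta-\delta^0)=\tilde D\big[(B-W_2^\top)e+W_2^\top(e-e^0)+(M-\bar M)\delta^0\big]+(\tilde D-D^0)\big(W_2^\top e^0+\bar M\delta^0\big).
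$$

Each product on the right consists of one small factor and bounded factors. Since $\|\tilde DM\|\le q$, we obtain $\delta-\delta^0\lesssim\mu+\gamma$.

Apart from decay and clipping, the actual increments of $(V,W_2,M)$ are $-\eta$ times

$$
\Big(\delta(x-F\hat y)^\top,\;\;e\,h^{err\top}+\gamma\hat y\delta^\top,\;\;\tfrac12(\delta h^\top+h^{err}\delta^\top)\Big).
$$

By the preceding bounds, these differ from (7) by $\lesssim\mu+\gamma$. Clipping and symmetrization are nonexpansive, and $M-\bar M\to0$. This proves (b) and Theorem 6.

**Step 5: stationarity for one hidden layer.** On the convex set $\|W_2\|_F\le3\sqrt K/\lambda$, the gradient $\nabla\mathcal L$ is $c$-Lipschitz. The constant does not involve $D$, because $\|x\|\le1$.

By Step 1, $(\theta_{t+1}-\theta_t)/\eta\lesssim1$. The conditional mean of $\nabla\mathcal L_t(\theta_t)$ given the past is $\nabla\mathcal L(\theta_t)$. For all large $t$, therefore,

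$$
\mathbb E\mathcal L(\theta_{t+1})\le\mathbb E\mathcal L(\theta_t)-\frac\eta2\mathbb E\|\nabla\mathcal L(\theta_t)\|_F^2+\frac\eta2\mathbb E\|\xi_t\|_F^2+c\eta^2 .
$$

Summing over $t$ and using $\mathcal L\ge0$ proves (c).

**Step 6: the original rule.** For PEPITA, Lemma 1 gives $B\leftarrow\beta B-\eta\,\delta\,(U^\top x-\gamma U^\top Ue)^\top$. Hence

$$
N_{t+1}\le\big(\beta+4\eta(\mu+\gamma)\big)N_t\le(1-\eta\lambda/2)N_t .
$$

Thus $\delta\to0$ in mean square. The recursion for $W_1$ in Lemma 1 then proves (d). ∎

## Appendix D: Proofs in the ideal limit

We use two published results.

**Convergence** (Absil et al., 2005, Thm. 2.2). Let $\Phi$ be analytic, and let $\theta(t)$ be a bounded $C^1$ curve. Suppose that $\frac d{dt}\Phi\le-c\,\|\nabla\Phi\|\|\dot\theta\|$ for some $c>0$, and that $\frac d{dt}\Phi=0$ only when $\dot\theta=0$. Then $\theta(t)$ converges.

**Avoidance** (Lee et al., 2019, Thm. 2). For a $C^1$ map of $\mathbb R^n$ with nowhere singular Jacobian, consider the fixed points at which the Jacobian has an eigenvalue of modulus greater than one. The initial points whose orbits converge to such fixed points form a null set. We apply this to the time-one map of a smooth flow, after a time change that makes the flow complete.

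### D.1 Proof of Theorem 5

Norms in this proof are Frobenius norms. Let $R=VU=B-W_2^\top$. Since $W_1x=Vx$, the dynamics are

$$
\dot\theta=-\nabla\mathcal L(\theta)-\big(\mathbb E[(\sigma'(Vx)\odot Re)\,x^\top],\,0\big),\qquad\dot R=-\lambda R .
$$

The extra term has norm at most $\sqrt2\,\|R\|$. The analytic, coercive function $\Phi=\mathcal L+\|R\|^2/\lambda$ therefore satisfies

$$
\tfrac d{dt}\Phi\le-\tfrac12\|\nabla\mathcal L\|^2-\|R\|^2 .
$$

Both $\|\nabla\Phi\|$ and $\|\dot\theta\|$ are at most a constant times $\|\nabla\mathcal L\|+\|R\|$. So the trajectory converges. Its limit is an equilibrium, where the displayed inequality forces $\nabla\mathcal L=0$ and $R=0$.

The loss $\mathcal L$ depends on $R$ only through the term $\frac\lambda2\|R\|^2$. Any eigenvector of the Hessian with negative eigenvalue thus lies in the subspace $\{R=0\}$. This subspace is invariant, and on it the flow is the gradient flow of $\mathcal L$. The linearization then has a positive eigenvalue, and avoidance completes the proof. ∎

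### D.2 Proof of Theorem 7

**(a)** At an equilibrium, $W_1(Z+\lambda I)=0$. Hence $P_{L-1}(Z+\lambda I)=0$.

Put $B=P_{L-1}U$ and $H=P_{L-1}(I-UU^\top)$. Multiply on the right by $U$ and by $I-UU^\top$, and use $EU=0$:

$$
\lambda B=-HE^\top,\qquad\lambda H=-BE .
$$

The readout equation gives $W_L=-EH^\top/\lambda=B^\top$, so $P=B^\top H$. It follows that

$$
-\langle E,P\rangle=\lambda\|H\|_F^2=\lambda\|B\|_F^2\ge\lambda\|P\|_* .
$$

Suppose first that $\|E\|\le\lambda$. For every $P'$, convexity and the inequality $\langle E,P'\rangle\ge-\lambda\|P'\|_*$ give

$$
\mathcal R(P')+\lambda\|P'\|_*\ge\mathcal R(P)-\langle E,P\rangle\ge\mathcal R(P)+\lambda\|P\|_* .
$$

So $P$ is a minimizer.

Suppose instead that $s=\|E\|>\lambda$. Write the singular value decomposition $E=\sum_is_iu_iv_i^\top$, which has at most $C$ terms and satisfies $U^\top v_i=0$. The nonzero eigenvalues of $Z$ are $\pm s_i$, with eigenvectors $v_i\pm Uu_i$. Hence $Z\zeta=-s\zeta$ for some $\zeta\ne0$, and $\ker(Z+\lambda I)$ has dimension at most $C-1$.

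The rows of $W_1$ lie in this kernel, and there are at least $C$ of them. So $n^\top W_1=0$ for some $n\ne0$. Let $W_1'$ be the first-layer component of a solution of the linearized system. Then

$$
\tfrac d{dt}\,n^\top W_1'\zeta=(s-\lambda)\,n^\top W_1'\zeta ,
$$

because the term containing the variation of $Z$ is annihilated by $n^\top W_1=0$. Thus $s-\lambda>0$ is an eigenvalue of the linearization. Avoidance gives the last claim of (a).

**(b)** Write $\Sigma=\mathbb E[xx^\top]$ and $P^*=p\,v^\top$, where $v$ is a unit vector in the range of $\Sigma$. Optimality gives $E=-\lambda v^\top$. Choose the weights so that

$$
P_\ell=\frac{(v+U)^\top}{\sqrt2}\quad(1\le\ell\le L-2),\qquad P_{L-1}=\sqrt p\,(v+U)^\top,\qquad W_L=\sqrt p .
$$

Substitution into (4) shows that this is an equilibrium.

Perturb it by multiplying each $W_\ell$ by $1+u_\ell$, and by replacing $v+U$ in $W_1$ with $v+U+\phi+\nu(v-U)$, where $\phi\perp v,U$. To first order, $\dot\nu=-2\lambda\nu$. The linearization is therefore block triangular, and we may set $\nu=0$.

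Let $X=\sum_\ell u_\ell$. The variation of $P$ is $Q=p\,(Xv+\phi)^\top$, and that of $E$ is $Q\Sigma$. With $r=-Q\Sigma v$, the linearized equations are

$$
\dot u_\ell=r+2\lambda\sum_{j<\ell}u_j\quad(\ell<L),\qquad\dot u_L=r+\lambda\sum_{j<L}u_j-\lambda u_L,\qquad\dot\phi=-(I-vv^\top)\Sigma Q^\top-\lambda\phi .
$$

Consequently,

$$
\frac12\frac d{dt}\big(\|u\|^2+\|\phi\|^2\big)=-\frac{Q\Sigma Q^\top}p+\lambda X(X-u_L)-\lambda\|u\|^2-\lambda\|\phi\|^2 .
$$

We have $Q\Sigma Q^\top\ge s_0p^2X^2\ge2\lambda pX^2$ and $X(X-u_L)\le\frac32X^2+\frac12u_L^2$. The right-hand side is therefore at most $-\frac\lambda2(\|u\|^2+\|\phi\|^2)$. All eigenvalues of the linearization have negative real part, which proves exponential stability. ∎
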